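# Belief States from a Shortest Suffix

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (2025) proved that the forward encoding of an ideal Belief State Transformer is a belief state. Their proof factors the distribution of the whole future and builds a backward sampler that realizes the factorization. We prove the same theorem with neither the factorization nor the sampler. Two prefixes with the same encoding cannot have a shortest suffix on whose probability they disagree, so they have the same future. The argument uses only the definition of conditional probability and needs no positivity assumption. The original proof is already short, so the saving is modest, and we state exactly what it is.

## 1 Introduction

A sequence model can predict the next token perfectly from a vector that omits information about later tokens. The Belief State Transformer (BST) of Hu et al. (2025) prevents this by also predicting the token that precedes a given suffix. Their main theorem (Theorem 2 of that paper) says that when these predictions are exact, the encoding of a prefix suffices to sample its entire continuation. How little is needed to prove this?

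After recalling the model in Section 2, we prove the theorem in Section 3.1 by comparing two prefixes at a single suffix. Section 3.2 sets this argument beside the original, which is the only earlier proof of the theorem that we know. Section 3.3 shortens the accompanying counterexamples for next-token and multi-token prediction. It also shows that the theorem can fail if the prediction is wrong at just one prefix–suffix pair.

The proofs rely on no outside result. Two classical ideas guide them: testing sufficiency on pairs of histories, and choosing a shortest distinguishing word. Section 4 gives their sources.

## 2 The Belief State Transformer

Let $D$ be any distribution on sequences $x_{1:T}$ over a finite or countable vocabulary. A prefix is *supported* if it has positive probability. For a supported prefix $s$ of length $t$ and a word $w$ with $0\le |w|\le T-t$, write

$$
p_s(w)=\mathbb P(x_{1:T}\text{ ends in }w \mid x_{1:t}=s).
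$$

On words of length $T-t$, this is the conditional distribution of the future $x_{t+1:T}$.

A BST has a forward encoder $\mathsf F$ for prefixes and a backward encoder $\mathsf B$ for suffixes. Its Next head $\mathsf T_n$ and Prev head $\mathsf T_p$ each map a pair of encodings to a distribution on tokens. The BST is *ideal* for $D$ if

$$
\mathsf T_n(a\mid \mathsf F(s),\mathsf B(w))=\mathbb P(x_{t+1}=a\mid x_{1:t}=s,\ x_{1:T}\text{ ends in }w), \tag{1}
$$

$$
\mathsf T_p(a\mid \mathsf F(s),\mathsf B(w))=\mathbb P(x_{T-|w|}=a\mid x_{1:t}=s,\ x_{1:T}\text{ ends in }w). \tag{2}
$$

These are required for all $t$, all tokens $a$, and all $s,w$ with $|s|=t$ and $0\le |w|<T-t$ for which the conditioning event has positive probability. They are the hypotheses of Hu et al., with $w$ in place of their $x_{t+k+1:T}$.

## 3 Belief State Analysis

**Definition 1 (Belief state).** An encoder $\mathsf F$ *gives belief states at time $t$* if there is a randomized function $g$ such that, for every supported prefix $s$ of length $t$, the output $g(\mathsf F(s))$ has distribution $\mathbb P(x_{t+1:T}\mid x_{1:t}=s)$.

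This is the definition of Hu et al. with the quantifiers made explicit. One $g$ must serve all prefixes of length $t$, since a $g$ chosen after $s$ could ignore its input. Like their sampler, which must know when to stop, $g$ may depend on $t$. That dependence is unavoidable: if $D$ is concentrated on $AAA$, an ideal BST can have constant $\mathsf F$, although $A$ and $AA$ have different futures.

### 3.1 Belief State Discovery

**Theorem 1 (Hu et al., 2025, Theorem 2).** *For every distribution $D$, the forward encoder of every ideal BST gives belief states at every time $t$.*

**Proof.** The right side of (2) is $p_s(aw)/p_s(w)$, so

$$
p_s(aw)=p_s(w)\,\mathsf T_p(a\mid \mathsf F(s),\mathsf B(w)). \tag{3}
$$

This also holds when $p_s(w)=0$, since both sides vanish.

Let $r,s$ be supported prefixes of length $t$ with $\mathsf F(r)=\mathsf F(s)$. If $p_r\ne p_s$, take a shortest word on which they differ. Both equal $1$ on the empty word, so this word has the form $aw$ with $p_r(w)=p_s(w)$. Then (3) gives $p_r(aw)=p_s(aw)$, a contradiction.

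Hence $p_r=p_s$, and $g(v)$ may sample the future of any supported prefix of length $t$ with encoding $v$. ∎

### 3.2 What does this proof save?

The original proof has four steps:

1. Expand the probability of the future, from right to left, into $T-t$ conditional factors.
2. Replace each factor by a value of the Prev head.
3. Define a sampler that alternates between the Prev head and the backward encoder for $T-t$ rounds.
4. Identify the distribution of its output with the product.

The proof above performs step 2 for one token and one suffix. A choice of shortest word replaces step 1. Steps 3 and 4 give way to a lookup: once the encoding determines the future distribution, there is no need to compute that distribution from it. Suffixes of probability zero, which leave factors in step 1 undefined, are covered by (3).

The two proofs rest on the same elementary fact. Choosing a shortest word is a form of induction, and iterating (3) produces the original product. The gain is that the product and the sampling procedure never have to be constructed.

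Our $g$ is defined from $D$ and need not be efficient, which is all the theorem asks. A reader who also wants the correctness of the original sampler gets it from the same comparison. Let $q(w)$ be the probability that backward decoding from $\mathsf F(s)$ produces a word ending in $w$. By construction $q(\emptyset)=1$ and $q$ satisfies (3) in place of $p_s$. So there is no shortest word on which $q$ and $p_s$ differ, and $q=p_s$.

### 3.3 Weaker Conditions Do Not Guarantee Belief States

Comparing two prefixes also gives the negative results. An encoder that merges two supported prefixes of length $t$ with different future distributions cannot give belief states at time $t$, because $g$ receives the same input for both.

**Theorem 2 (Hu et al., 2025, Theorems 3 and 4).** *There are a distribution $D$, an encoder $\mathsf F$ and heads $\mathsf T_j$ such that*

$$
\mathsf T_j(\mathsf F(s))=\mathbb P(x_{t+j}\mid x_{1:t}=s)
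$$

*for all $t$, all supported $s$ of length $t$ and all $1\le j\le T-t$, yet $\mathsf F$ does not give belief states at time $1$.*

Keeping only $j=1$ gives the statement for next-token prediction, and keeping $j\le H$ gives it for $H$-token prediction. Appendix A.1 proves both with one example, without tabulating the encoders and heads.

The proof of Theorem 1 never uses (1), but it needs (2) to be available at whichever suffix turns out to be shortest. The next result shows that a proof cannot restrict (2) in advance to, say, short suffixes, even with the help of (1).

**Theorem 3.** *Let $T\ge 3$, and let $u$ be any binary word with $|u|\le T-3$. There are a distribution on $\{0,1\}^T$ and a BST that satisfies (1) everywhere and (2) everywhere except at $(s,w)=(1,u)$, yet whose forward encoder does not give belief states at time $1$.*

Appendix A.2 gives the construction. The only suffix length omitted at $t=1$ is $T-2$, where (1) and (2) predict the same token.

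## 4 Other related work

The closest work is Hu et al. (2025). Theorems 1 and 2 are theirs, as is the insight that the Prev head determines the future when read from right to left.

The criterion that a statistic is sufficient exactly when equal values imply equal conditional distributions is classical. It underlies the causal states of Shalizi and Crutchfield (2001), and Shalizi and Shalizi (2004, Section 2) state it in the form used here. Distinguishing words come from automata theory (Moore, 1956; Nerode, 1958). Vafa et al. (2024) use minimal distinguishing continuations to evaluate generative models. Their words grow to the right and distinguish supports, whereas ours grow to the left and distinguish probabilities. Locating a difference between two distributions in the prediction of one symbol is also the idea of the next-bit test (Yao, 1982). Our contribution is only to apply these devices to the BST.

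Later work reaches related conclusions from different hypotheses. Ahn et al. (2025) obtain short-horizon belief states from joint multi-token prediction. Teoh et al. (2025) obtain belief states by backward induction from exact next-token and next-latent prediction. Wieck-Sosa and Shalizi (2026, Theorem 7) use induction on the horizon to pass from one-step sufficiency and a recursive update to sufficiency for the whole future. The last two results assume an update rule for the state, which is not among the hypotheses on an ideal BST.

## 5 Conclusion

The belief state theorem follows from one comparison: if two prefixes share an encoding and agree on the probability of a suffix, they still agree when a token is prepended to it. Backward decoding remains a useful way to read the future out of the encoding, but the theorem can be proved without it. Like the original, our argument concerns exact predictors and says nothing about whether training finds them.

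## References

- K. Ahn, A. Lamb and J. Langford. Efficient joint prediction of multiple future tokens. arXiv:2503.21801, 2025.
- E. S. Hu, K. Ahn, Q. Liu, H. Xu, M. Tomar, A. Langford, J. Teoh, B. Xu, D. Yan, D. Jayaraman, A. Lamb and J. Langford. The Belief State Transformer. *ICLR*, 2025. arXiv:2410.23506.
- E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, Princeton University Press, 1956.
- A. Nerode. Linear automaton transformations. *Proceedings of the AMS* 9, 1958.
- C. R. Shalizi and J. P. Crutchfield. Computational mechanics: Pattern and prediction, structure and simplicity. *Journal of Statistical Physics* 104, 2001. arXiv:cond-mat/9907176.
- C. R. Shalizi and K. L. Shalizi. Blind construction of optimal nonlinear recursive predictors for discrete sequences. *UAI*, 2004. arXiv:cs/0406011.
- J. Teoh et al. Next-latent prediction transformers learn compact world models. arXiv:2511.05963, 2025.
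- K. Vafa, J. Y. Chen, A. Rambachan, J. Kleinberg and S. Mullainathan. Evaluating the world model implicit in a generative model. arXiv:2406.03689, 2024.
- M. Wieck-Sosa and C. R. Shalizi. Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524, 2026.
- A. C. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

## A Proofs of the Negative Results

In both proofs the tokens are bits. The encoder $\mathsf F$ gives the one-token prefixes $0$ and $1$ a common vector and gives every other prefix a vector of its own.

### A.1 Proof of Theorem 2

Let $T=3$, let $x_1,x_2$ be independent fair bits, and let $x_3=x_1\oplus x_2$. Up to renaming tokens, this is the distribution Hu et al. use for their Theorem 4.

Given either value of $x_1$, each of $x_2$ and $x_3$ is a fair bit. The two merged prefixes therefore require the same output from every head, so the equation in the theorem defines the heads consistently. But the future is uniform on $\{00,11\}$ after $0$ and uniform on $\{01,10\}$ after $1$. ∎

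### A.2 Proof of Theorem 3

Put $m=T-|u|$, so that $m\ge 3$. Draw $T$ independent fair bits. If $x_1=1$ and the sequence ends in $u$, overwrite $x_m$ with $0$. Let $D$ be the resulting distribution.

Take $\mathsf B$ injective. At each unmerged encoding, let the heads output the true conditionals of the corresponding prefix wherever these are defined. At the merged encoding, let both heads always output a fair bit. This is correct for the prefix $0$, so only the prefix $1$ needs checking.

Given $x_1=1$, the bit $x_2$ is fair and independent of all later bits, because $m\ge3$. Thus (1) holds. Every future bit other than $x_m$ is fair given the bits to its right. The same is true of $x_m$ unless those bits spell $u$. Thus (2) fails only at $(1,u)$.

Finally, the sequence ends in the word $1u$ with probability $2^{-|u|-1}$ after the prefix $0$, and with probability zero after the prefix $1$. The merged prefixes therefore have different future distributions. ∎
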